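\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convex Clustering Dendrograms Are NP-Hard to Compute, Even for Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering replaces a hard combinatorial problem by a one-parameter family of strongly convex problems, whose solutions are summarized by a dendrogram. The solution path can be approximated quickly, but recovering the dendrogram has proved much more expensive. We show that this difficulty is intrinsic. With the Euclidean fusion penalty, it is NP-hard to find the shape of the dendrogram, or to approximate its heights within any polynomial factor, even for planar data and a sparse graph with unit weights. A single pair among $n$ observations can fuse and split $2^{\Omega(n)}$ times, which is the largest order possible. Unlike the exponential examples for the lasso, ours survive noise: the hardness of the tree and the number of splits persist when every observation is moved arbitrarily by a fixed fraction of the diameter of the data. The smoothed complexity of the path is therefore exponential. We extend the hardness to Gaussian kernel weights in three dimensions, with or without nearest-neighbor sparsification. Finally, we show that splits are the only obstacle for noisy data: for arbitrary fixed weights, the exact clustering at one level, and the heights of any agglomerative path, can be computed in polynomial time.
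\end{abstract}

\emph{Keywords}: Convex Clustering, Dendrograms, Regularization Paths, NP-Hardness, Smoothed Analysis

\section{Introduction}

Most formulations of clustering are either computationally hard or defined only through a greedy procedure. Convex clustering \citep{Pelckmans,Hocking,Lindsten,ChiLange} avoids both defects. For each value of a regularization parameter it has a unique solution, which depends stably on the data and can be approximated to high precision in polynomial time. Varying the parameter gives a path from $n$ clusters to one.

\citet{WNA} set out to turn this path into a dendrogram. Their \texttt{CARP} algorithm takes one optimization step at each point of a fine grid, and its variant \texttt{CARP-VIZ} back-tracks in order to isolate each fusion. They name two obstacles. Clusters may split as the parameter grows, and locating all fusions may be too expensive. They handle the first by recording the final fusion of each pair. For the second they give an asymptotic argument and experiments, but no bound on the work required. This leaves a basic question: can the convex clustering dendrogram be computed efficiently, by any method?

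There is reason to expect a positive answer, at least for noisy data. Lasso paths can have exponentially many pieces \citep{MairalYu}, but a tiny random perturbation leaves only polynomially many \citep{LiSinger}. One might expect the bad cases of convex clustering to be equally fragile.

Our main contribution is to show that they are not. For any Boolean formula we construct a planar data set whose clustering path tries every truth assignment, and in which one pair of observations splits whenever the assignment is satisfying. The data are bounded integers, the weights are zero or one, and the behavior is unchanged when each observation is moved by up to one unit. Dendrogram recovery is thus NP-hard, and neither genericity nor smoothing helps. We add two further results. The hardness holds for the Gaussian kernel weights used in practice, and it disappears for noisy data whose path has no splits.

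Section \ref{sec:background} defines the dendrogram. Section \ref{sec:main} states the main theorem, explains its mechanism and reviews related work. Section \ref{sec:kernel} treats kernel weights, Section \ref{sec:positive} gives the positive result, and Section \ref{sec:discussion} discusses consequences and open questions. Proofs of the three theorems are in the Supplementary Materials.

\section{Clustering Paths and Their Dendrograms}\label{sec:background}

\subsection{The Clustering Path}

Let $X\in\R^{n\times p}$ have rows $x_1,\dots,x_n$, and let $w_{ij}=w_{ji}\ge0$ be weights whose non-zero entries form a connected graph. Writing $|\cdot|$ for the Euclidean norm, the convex clustering solution is
\begin{equation}\label{eq:cc}
\hat U_\lambda=\argmin_{U\in\R^{n\times p}}\ \frac12\sum_{i}|x_i-u_i|^2+\lambda\sum_{i<j}w_{ij}|u_i-u_j| .
\end{equation}
Its rows $\hat u_i(\lambda)$ are the centroids. Observations $i$ and $j$ are \emph{fused} at $\lambda$ if $\hat u_i(\lambda)=\hat u_j(\lambda)$, and this relation gives the partition at $\lambda$. The solution is continuous in $\lambda$, and all observations are fused for large $\lambda$ \citep{ChiLange}. Being a proximal map, it is also $1$-Lipschitz in $X$.

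\subsection{Final Fusions and Fissions}

Following the construction of \citet[Supplementary Section E]{WNA}, define
\[
h(i,j)=\inf\{\lambda\ge0:\ i\text{ and }j\text{ are fused at every }\lambda'\ge\lambda\}.
\]
Since $h(i,k)\le\max\{h(i,j),h(j,k)\}$, these are the merge heights of a rooted tree, the \emph{convex clustering dendrogram}.

The values of $\lambda$ at which a given pair is not fused form a union of intervals. Each interval after the first begins with a \emph{fission} of the pair. The path is \emph{agglomerative} if fused pairs never separate, and in that case $h(i,j)$ is simply the level at which $i$ and $j$ meet.

\section{Hardness of Dendrogram Recovery}\label{sec:main}

Let $\Phi$ be a formula in conjunctive normal form with at most three literals per clause. We write $|\Phi|$ for its total number of literals and $\#\Phi$ for its number of satisfying assignments.

\begin{thm}\label{thm:main}
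There are an absolute constant $C$ and a polynomial-time algorithm that, given $\Phi$ and an integer $L\ge4$, constructs
\begin{itemize}
\item a connected graph with unit weights, $n$ vertices and at most $C|\Phi|$ edges, which does not depend on $L$;
\item data $x_1,\dots,x_n\in\mathbb Z^2$ with $|x_i|\le CL$; and
\item three distinguished observations $o$, $T$ and $R$,
\end{itemize}
with the following property. Let $p\ge2$, regard $\R^2$ as a subspace of $\R^p$, and let $X'\in\R^{n\times p}$ be any data with $\max_i|x_i'-x_i|\le1$. Then the clustering path of $X'$ satisfies:
\begin{enumerate}[(a)]
\item $3/2\le h(o,R)\le3$.
\item If $\Phi$ is unsatisfiable, then $h(o,T)\le1$.
\item If $\Phi$ is satisfiable, then $h(o,T)\ge L$.
\item The pair $(o,T)$ undergoes at least $\#\Phi-1$ fissions.
\end{enumerate}
In case (c), moreover, $|\hat u_T(\lambda)-\hat u_o(\lambda)|\ge2^{-C|\Phi|}$ for some $\lambda\in[L,2L]$.
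\end{thm}

\begin{cor}\label{cor:main}
The following hold for planar data and graphs with unit weights and $O(n)$ edges.
\begin{enumerate}[(i)]
\item It is NP-hard to decide which two of three given observations merge first in the dendrogram, even for integer data bounded by an absolute constant.
\item For every $c>0$, it is NP-hard to approximate a height within a factor $n^c$, even for polynomially bounded integer data.
\item There are data sets of bounded diameter for which every perturbation of size at most one per observation has $2^{\Omega(n)}$ fissions.
\item Add to each observation independent noise that is uniform on the unit disc, or Gaussian with covariance $I/(4\log n)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm answers the question in (i) for the perturbed data with probability $3/4$ on every bounded input.
\end{enumerate}
\end{cor}

\begin{proof}
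By (a)--(c), $o$ merges with $T$ before $R$ exactly when $\Phi$ is unsatisfiable. Take $L=4$ for (i) and $L>n^{2c}$ for (ii). For (iii), take $L=4$ and a conjunction of $m$ clauses of the form $a\vee\neg a$, so that $\#\Phi=2^m$ and $n=O(m)$. For (iv), note that the answer is the same for all admissible $X'$, and that the Gaussian perturbation is admissible with probability at least $1-1/n$.
\end{proof}

The order in (iii) is the largest possible. With slack variables, the set of $\lambda$ at which a pair is unfused is a projection of a real algebraic set of bounded degree in $O(n)$ variables. It therefore has $2^{O(n)}$ components \citep{Milnor}.

It may seem that Theorem \ref{thm:main} conflicts with the stability of \eqref{eq:cc}. However, stability controls the positions of the centroids, and fusions are decided by the directions between them. The proof, given in Section \ref{app:main}, exploits this in three steps.

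First, bounded weights can robustly create a geometric sequence of lengths. We build a frame of centroids whose distances from a central centroid shrink by a constant factor at each level. Noise changes the ratios between levels but does not collapse them.

Second, the gradient of the Euclidean norm does not depend on scale, and this lets a symmetric edge carry information in one direction. Suppose an edge joins a far centroid to one much nearer the center. The near centroid is pulled in the direction of the far one. The far one is pulled toward the center, almost regardless of where the near one lies.

Third, a centroid confined to a short tilted segment of the frame amplifies and clips the directional signal it receives. Amplification removes the effect of noise at each level, so these units can be composed to any depth. We use them to iterate a folding map, which runs through all truth assignments as $\lambda$ varies, and then to evaluate $\Phi$.

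\subsection{Related Work}

\citet{Hocking} observed fissions for the Euclidean penalty. \citet{Chiquet} proved that none occur for equal or multiplicative weights on the complete graph, and \citet{ChiSteinerberger} designed weights that produce a prescribed tree. \citet{JiangVavasis} studied exact cluster identification for multiplicative weights. They showed that an interior-point method eventually certifies the partition at any $\lambda$ that is not a fusion value. We know of no published hardness result for the dendrogram.

Exponentially long paths are known for parametric network problems \citep{Carstensen}, support vector machines \citep{Gartner} and the lasso \citep{MairalYu}. Those constructions use input numbers on exponentially many orders of magnitude. In the smoothed model of \citet{SpielmanTeng}, the lasso path has polynomial size \citep{LiSinger}. The weighted fused lasso on a chain has $O(n^2)$ pieces even in the worst case \citep{Bento}. In our construction the exponential range of scales appears only in the solution, which is why perturbing the input does not remove it.

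We borrow two general ideas. That an exponentially long path can be made to search for the solution of a hard problem is the theme of work on the simplex method by \citet{Adler} and \citet{DisserSkutella}. Our enumeration of assignments is a one-dimensional version of the horseshoe of \citet{Smale}, built from piecewise linear units as in \citet{Telgarsky}. The new part is the noise-tolerant realization of such units inside \eqref{eq:cc}.

\section{Gaussian Kernel Weights}\label{sec:kernel}

In Theorem \ref{thm:main} the graph is part of the input. In practice it is computed from the data, usually by the rule \citep{ChiLange,WNA}
\begin{equation}\label{eq:kernel}
w_{ij}=\exp(-\varphi|x_i-x_j|^2)\cdot\mathbf 1\{i,j\text{ are adjacent in the $k$-nearest-neighbor graph}\}.
\end{equation}
The neighbor relation may be symmetrized by union or by intersection, and $k=n-1$ gives the dense kernel. Restricting to these weights does not remove the difficulty.

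\begin{thm}\label{thm:kernel}
Fix $L\ge4$. Given $\Phi$, one can construct in polynomial time $n=O(|\Phi|^2)$ rational points in $\R^3$, three of which are labeled $o,T,R$, with the following property. Move each point by at most $n^{-6}$, and compute the weights \eqref{eq:kernel} from the moved points, using $\varphi=\lceil100\log n\rceil$ and any $k\ge3$. Then conclusions (a)--(d) of Theorem \ref{thm:main} hold, with $\lambda$ measured in a unit $\lambda_0$ that depends neither on $k$ nor on the perturbation.
\end{thm}

Thus with kernel weights it is NP-hard to find the tree or to approximate its heights within any constant factor, and there can be $2^{\Omega(\sqrt n)}$ fissions. These statements also hold under noise of inverse polynomial size. The proof is in Section \ref{app:kernel}.

\section{Tractable Cases}\label{sec:positive}

There are two possible sources of hardness. A single level may be hard, because numerical solutions do not reveal which centroids are exactly equal. Alternatively, the hardness may lie in the search over levels. For noisy data, only the second source remains.

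\begin{thm}\label{thm:positive}
Let the weights, a matrix $X_0$ and a radius $\sigma>0$ be rational, and let $X$ be uniform on the Frobenius ball of radius $\sigma$ about $X_0$. For any integer $b\ge1$, the following can be done in time polynomial in $b$ and the length of the rational input, reading polynomially many bits of $X$.
\begin{enumerate}[(a)]
\item Given a rational $\lambda$, output a partition that is the exact partition at $\lambda$ with probability at least $1-2^{-b}$.
\item Output numbers $\tilde h(i,j)$ such that, with probability at least $1-2^{-b}$, either the path is not agglomerative or $\max_{i,j}|\tilde h(i,j)-h(i,j)|\le2^{-b}$.
\end{enumerate}
\end{thm}

The running time depends on $\sigma$ only through its bit length, so exponentially small noise is enough. The proof, in Section \ref{app:positive}, shows that two distinct centroids can be extremely close only if the data are close to a point where the partition changes.

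\section{Discussion}\label{sec:discussion}

Approximating the clustering path and recovering its dendrogram are problems of different complexity. The path is Lipschitz in $\lambda$, so on a given interval a grid of size proportional to $1/\zeta$ detects every separation larger than a tolerance $\zeta$. This is the kind of accuracy that Hausdorff convergence describes. The last assertion of Theorem \ref{thm:main} shows that the dependence on $1/\zeta$ cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$. Under the same assumption, no step-size schedule or back-tracking rule makes \texttt{CARP} an exact polynomial-time method. Without any assumption, a method that visits every fusion needs exponentially many steps on our examples, with or without noise.

These results do not say that practical data sets behave this way. Our constants are very large, and the separations in our examples are too small to see in a plot. They do show what a general guarantee must involve: a restriction on the instances, such as agglomerativeness, or a tolerance built into the definition of the dendrogram.

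Two questions remain open. Theorem \ref{thm:kernel} uses a third dimension to let connections cross, and we do not know whether it holds in the plane. It also treats the bandwidth as an input, and we have not analyzed rules that select the bandwidth from the data.

\clearpage
\appendix
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Optimality Conditions and Perturbations}\label{app:kkt}

Write $\nu(a)=a/|a|$. The subdifferential $\partial|\cdot|(a)$ is $\{\nu(a)\}$ for $a\ne0$ and the unit ball for $a=0$. We use repeatedly that
\begin{equation}\label{eq:nu}
|\nu(a)-\nu(b)|\le2|a-b|/|b| .
\end{equation}
In the variables $v_i=u_i/\lambda$ and $y_i=x_i/\lambda$, the unique solution of \eqref{eq:cc} is characterized by
\begin{equation}\label{eq:kkt}
y_i-v_i=\sum_jw_{ij}z_{ij},\qquad z_{ij}=-z_{ji}\in\partial|\cdot|(v_i-v_j).
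\end{equation}
We call $-w_{ij}z_{ij}$ the \emph{force} of $j$ on $i$. It has size at most $w_{ij}$, and it equals $w_{ij}\nu(v_j-v_i)$ when the two nodes are not fused. Suppose $a$ is a leaf attached to $i$ with weight $w$. Then its force on $i$ is $\Pi_w(y_a-v_i)$, where $\Pi_w$ is projection onto the ball of radius $w$ about the origin. The leaf is fused with $i$ exactly when $|y_a-v_i|\le w$.

One definition covers all the perturbations we need. A \emph{$\delta$-path} of an instance $(X,w)$ is a continuous curve $V(\lambda)$, $\lambda\ge1$, such that each $V(\lambda)$ satisfies \eqref{eq:kkt} for some $y$ with $\max_i|y_i-x_i/\lambda|\le\delta$. The scaled solution $\hat U_\lambda/\lambda$ is a $0$-path.

\begin{lem}[Perturbation]\label{lem:perturb}
Suppose $|x_i'-x_i|\le\delta_1$ and $\sum_j|w_{ij}'-w_{ij}|\le\delta_2$ for all $i$. Then every $\delta$-path of $(X',w')$ is a $(\delta+\delta_1+\delta_2)$-path of $(X,w)$.
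\end{lem}

\begin{proof}
In \eqref{eq:kkt}, move $\sum_j(w'_{ij}-w_{ij})z_{ij}$ into $y_i$, and use $\lambda\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof rests on three lemmas. Lemma \ref{lem:network} encodes $\Phi$ in a network of clipped linear units. Lemma \ref{lem:frame} shows that a frame of centroids has a prescribed shape at every scale. Lemma \ref{lem:sliders} shows that centroids attached to this frame simulate the network.

Let $\clip$ denote projection of $\R$ onto $[0,1]$. A \emph{network} has units $1,\dots,K$. Unit $k$ has a set of inputs $I_k\subseteq\{1,\dots,k-1\}$ with $|I_k|\le3$, and integers $b_k,g_k\in[-10,10]$. It is an input to $m_k\le4$ other units. We require $j$ and $k$ to have opposite parity whenever $j\in I_k$. Unit $1$ is the \emph{source} and has $b_1=-1$, $g_1=0$. An \emph{$\eta$-state} is a vector $s\in[0,1]^K$ such that
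\[
\Big|s_k-\clip\Big(b_k+g_k\sum_{j\in I_k}s_j\Big)\Big|\le\eta\qquad(2\le k\le K).
\]

\begin{lem}[Enumeration of Assignments]\label{lem:network}
Let $\eta=10^{-5}$. Given $\Phi$, one can construct in polynomial time a network with $K=O(|\Phi|)$ units and the following properties.
\begin{enumerate}[(i)]
\item If $\Phi$ is unsatisfiable, then $s_K\le1/4$ in every $\eta$-state.
\item Consider a continuous curve of $\eta$-states, indexed by an interval, on which $s_1$ takes a value at most $0.1$ and a value at least $0.9$. There are $\#\Phi$ points of the interval at which $s_K\ge3/4$, and between any two of them lies a point at which $s_K\le1/4$.
\end{enumerate}
\end{lem}

\begin{proof}
We first ignore parity and allow the larger error $\eta'=10^{-3}$. Call a value \emph{low} if it is at most $\eta'$ and \emph{high} if it is at least $1-\eta'$. Let the variables of $\Phi$ be $a_1,\dots,a_m$, and add to $\Phi$ the clauses $a_i\vee\neg a_i$.

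Let $t_1=s_1$. From $t_i$ we compute $t_{i+1}$ with three units, whose error-free values are
\[
t_i'=\clip(10t_i-1),\qquad t_i''=\clip(9-10t_i),\qquad t_{i+1}=\clip(t_i'+t_i''-1).
\]
In any $\eta'$-state,
\begin{equation}\label{eq:fold}
t_i\in\{0.1,0.9\}\ \Rightarrow\ t_{i+1}\le2\eta',\qquad
t_i\in\{0.2,0.8\}\ \Rightarrow\ t_{i+1}\ge1-3\eta' .
\end{equation}
Represent the literal $a_i$ by the unit $\clip(10t_i-6)$, which is low for $t_i\le1/2$ and high for $t_i\ge0.8$. Represent $\neg a_i$ by $\clip(4-10t_i)$, which is low for $t_i\ge1/2$ and high for $t_i\le0.2$.

An OR of at most three inputs is the unit $\clip(3\sum s_j-1)$. It is low if all inputs are low and high if some input is high. An AND of two inputs is $\clip(3\sum s_j-4)$. It is low if some input is low and high if both are high. Evaluate $\Phi$ with these gates, copying literals through trees of one-input ORs, and let the last unit be the output.

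In any state, consider the assignment $a_i=\mathbf 1\{t_i>1/2\}$. All its false literals are low, so the output is low if it falsifies $\Phi$. This proves (i). The output is also low if some $t_i=1/2$, because of the clause $a_i\vee\neg a_i$.

For (ii), let $J_0=[0.1,0.2]$ and $J_1=[0.8,0.9]$, and fix an assignment $a$. Suppose that $t_i$ takes a value at most $0.1$ and a value at least $0.9$ on some interval. By continuity there is a closed subinterval on which $t_i$ stays in $J_{a_i}$ and attains both of its endpoints. By \eqref{eq:fold}, the same supposition then holds for $t_{i+1}$ on that subinterval. By induction there is a point at which $t_i\in J_{a_i}$ for all $i$. If $a$ satisfies $\Phi$, the output is high there. Between the points belonging to two different assignments, some $t_i$ equals $1/2$ and the output is low.

To enforce parity, insert a relay unit $\clip(s_j)$ on every connection. Give the original units odd indices and the relays even indices, in topological order, and fill the gaps with isolated units. An $\eta$-state of the new network restricts to a $31\eta$-state of the old one, and $31\eta\le\eta'$.
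\end{proof}

We now describe the weighted graph, called the \emph{core}, that simulates a network. Let $\tau$ be the reciprocal of a sufficiently large integer, and set
\[
\epsilon=\tau^2,\qquad W=\epsilon^{-5},\qquad\alpha=\epsilon^{-11}.
\]
Until $\tau$ is fixed in Step iv below, constants in $O(\cdot)$ are absolute. In particular they do not depend on $\tau$, $k$, $K$ or $p$. For any integer $k$, let $e_k$ be the first coordinate vector if $k$ is odd and the second if $k$ is even. Put
\[
d_k=e_{k+1}+4g_ke_k .
\]
The core consists of a hub $o$, spine nodes $A_k$ for $-6\le k\le K$, and, for $1\le k\le K$, two rail ends $P_k,Q_k$ and a slider $S_k$. The \emph{target} of $P_k$ is $q=e_k$, and the target of $Q_k$ is $q=e_k+\tau d_k$. For either target, let
\[
\psi_q(\rho)=\ip{\nu(\rho\,\nu(q)-e_{k+1})}{\nu(q)},\qquad\rho\ge0 .
\]
The table lists the edges, and assigns a \emph{nominal force} $f_i$ to each node other than the hub.

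\begin{center}
\begin{tabular}{lll}
\toprule
Node & Edges (weight: neighbor) & Nominal force\\
\midrule
$A_k$ & $\alpha$: $o$;\quad $W$: $A_{k+1}$ & $(\alpha+(1+\epsilon)W)\,e_{k+1}$\\
$P_k,Q_k$ & $\alpha$: $o$;\quad $\epsilon^{-2}$: $A_k$ & $(\alpha+\epsilon^{-2}\psi_q(|q|))\,\nu(q)$\\
$S_k$ & $4-m_k$: $o$;\quad $\epsilon^{-1}$: $P_k,Q_k$;\quad $1$: $S_j$, $j\in I_k$ & $4e_k+(4\tau b_k-|I_k|)\,e_{k+1}$\\
\bottomrule
\end{tabular}
\end{center}

Here $A_{K+1}$ stands for the hub, so the total weight between $A_K$ and $o$ is $\alpha+W$.

An \emph{equilibrium} is a family of positions $r_i\in\R^p$, with $r_o=0$, such that for every core node $i\ne o$
\begin{equation}\label{eq:equil}
f_i+\xi_i-r_i=\sum_{j\text{ in the core}}w_{ij}z_{ij},\qquad z_{ij}\in\partial|\cdot|(r_i-r_j),\qquad|\xi_i|\le10\tau .
\end{equation}
The errors $\xi_i$ are otherwise arbitrary. We use the name of a node for its position, and write $\ell_k=|A_k|$.

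\begin{lem}[Shape of the Frame]\label{lem:frame}
In every equilibrium, for $1\le k\le K$,
\[
(\epsilon/10)^{k+6}\le\ell_k\le\epsilon,\qquad\ell_k\le3\epsilon\,\ell_{k-1},
\]
\[
P_k/\ell_k=e_k+O(\epsilon),\qquad Q_k/\ell_k=e_k+\tau d_k+O(\epsilon).
\]
\end{lem}

\begin{proof}
\emph{Directions.} Let $r$ be the position of a spine node or rail end, and let $e$ be the direction of its nominal force. Write \eqref{eq:equil} as
\[
\alpha e+G-r=\alpha z,\qquad z\in\partial|\cdot|(r),
\]
where $G$ collects the remaining terms. The table gives $|G|\le4W$. If $r=0$, then $|\alpha e+G|\le\alpha$, so
\begin{equation}\label{eq:zero}
\ip Ge\le0 .
\end{equation}
If $r\ne0$, then $(\alpha+|r|)\nu(r)=\alpha e+G$. We have $0\le|\alpha e+G|-\alpha-\ip Ge\le|G|^2/\alpha\le1$. Together with \eqref{eq:nu}, this gives
\begin{equation}\label{eq:ray}
|\nu(r)-e|\le8W/\alpha\le\epsilon^2,\qquad\big||r|-\ip Ge\big|\le1,\qquad|r|\le4W .
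\end{equation}

\emph{The spine does not collapse.} For $A_k$, the vector $G$ is the sum of $(1+\epsilon)We_{k+1}$, the forces of its spine neighbors, and a remainder of size at most $2\epsilon^{-2}+1\le\epsilon^2W-1$. Suppose $k$ is the first index with $A_k=0$. The force of $A_{k+1}$ has size at most $W$. The force of $A_{k-1}$ is absent if $k=-6$, and otherwise equals $W\nu(A_{k-1})$, whose component along $e_{k+1}$ is at least $-\epsilon^2W$ by \eqref{eq:ray}. Hence $\ip G{e_{k+1}}\ge(\epsilon-2\epsilon^2)W>0$, contradicting \eqref{eq:zero}. So every $\ell_k$ is positive.

\emph{Lengths along the spine.} Define $\theta_k\in(0,\pi/2)$ by $\tan\theta_k=\ell_k/\ell_{k-1}$ for $-6<k\le K$, and put $\theta_{-6}=\theta_{K+1}=0$. By \eqref{eq:ray} and \eqref{eq:nu}, for $-6<k\le K+1$ the vector $\nu(A_k-A_{k-1})$ is within $3\epsilon^2$ of $\sin\theta_k\,e_{k+1}-\cos\theta_k\,e_k$. The middle inequality of \eqref{eq:ray} therefore gives
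\begin{equation}\label{eq:spine}
\big|\ell_k/W+\sin\theta_k+\cos\theta_{k+1}-1-\epsilon\big|\le7\epsilon^2\qquad(-6\le k\le K).
\end{equation}
In particular $\sin\theta_k\le\epsilon+7\epsilon^2+\sin^2\theta_{k+1}$. Backward induction from $\theta_{K+1}=0$ yields $\sin\theta_k\le2\epsilon$. Thus $\ell_k\le3\epsilon\ell_{k-1}$ for $k>-6$, and $\ell_1\le4W(3\epsilon)^7\le\epsilon$.

Equation \eqref{eq:spine} also gives $\ell_k/W+\sin\theta_k\ge\epsilon/2$. For $k=-6$ this implies $\ell_{-6}\ge1$. For $k>-6$ the left side is at most $5\ell_k/\ell_{k-1}$, because $\ell_{k-1}\le4W$. Hence $\ell_k\ge(\epsilon/10)\ell_{k-1}$.

\emph{Rail ends.} Let $r$ be a rail end with target $q$, and let $z\in\partial|\cdot|(r-A_k)$ belong to its edge to $A_k$. The slider exerts a force of size at most $\epsilon^{-1}$, so
\[
\epsilon^2\ip G{\nu(q)}=\psi_q(|q|)-\ip z{\nu(q)}+O(\epsilon).
\]
With $c=\ip{e_{k+1}}{\nu(q)}=O(\tau)$, we have
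\[
\psi_q(\rho)=\frac{\rho-c}{\sqrt{(\rho-c)^2+1-c^2}} .
\]
This function is increasing, and its derivative is at least $1/20$ on $[0,2]$. Also $|q|=1+O(\tau)$ and $\psi_q(|q|)=1/\sqrt2+O(\tau)$.

If $r=0$, then $z=-\nu(A_k)$ and $\ip z{\nu(q)}=O(\tau)$, which contradicts \eqref{eq:zero}. So we may write $|r|=\rho\ell_k$ with $\rho>0$. Since $|\rho\nu(q)-e_{k+1}|\ge(\rho+1)/2$, equations \eqref{eq:ray} and \eqref{eq:nu} give $\ip z{\nu(q)}=\psi_q(\rho)+O(\epsilon^2)$. Using \eqref{eq:ray} once more,
\[
\psi_q(\rho)+\epsilon^2\rho\ell_k=\psi_q(|q|)+O(\epsilon).
\]
This forces $\rho\le2$, and then $\rho=|q|+O(\epsilon)$. Hence $r/\ell_k=q+O(\epsilon)$.
\end{proof}

Lemma \ref{lem:frame} shows that $P_k\ne Q_k$. Define $s_k\in[0,1]$ by requiring $P_k+s_k(Q_k-P_k)$ to be the point of the segment $[P_k,Q_k]$ nearest to $S_k$. It is a continuous function of the positions.

\begin{lem}[Simulation of the Network]\label{lem:sliders}
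In every equilibrium, for $1\le k\le K$,
\begin{gather}
S_k/\ell_k=e_k+\tau s_kd_k+O(\epsilon),\qquad\nu(S_k)=e_k+\tau s_ke_{k+1}+O(\tau^2),\label{eq:slider}\\
s_k=\clip\Big(b_k+g_k\sum_{j\in I_k}s_j+\frac{\ip{\xi_{S_k}}{d_k}}{4\tau}\Big)+O(\sqrt\tau).\label{eq:unit}
\end{gather}
\end{lem}

\begin{proof}
Let $F=\epsilon^{-1}(z_{S_kP_k}+z_{S_kQ_k})$. The other core edges at $S_k$ have total weight at most $7$, so \eqref{eq:equil} gives $|F+S_k|\le15$.

Let $\pi$ be the point of $[P_k,Q_k]$ nearest to $S_k$, and let $D=|S_k-\pi|$. Suppose $D>0$, and put $u=\nu(S_k-\pi)$. For $Y\in\{P_k,Q_k\}$ we have $\ip{S_k-Y}u\ge D$ and $|S_k-Y|\le D+|P_k-Q_k|$. Therefore
\[
\frac{2\epsilon^{-1}D}{D+|P_k-Q_k|}\le\ip Fu\le15-\ip{S_k}u\le15+|\pi|\le16 .
\]
It follows that $D=O(\epsilon\ell_k)$. Lemma \ref{lem:frame} now gives the first part of \eqref{eq:slider}, and normalizing gives the second.

If $j<l$, then $|S_l|=O(\epsilon|S_j|)$, so $\nu(S_j-S_l)=\nu(S_j)+O(\epsilon)$. Hence the hub and the $m_k$ later sliders together exert the force $-4\nu(S_k)+O(\epsilon)$ on $S_k$. Each input $j\in I_k$ exerts the force
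\[
\nu(S_j)+O(\epsilon)=e_{k+1}+\tau s_je_k+O(\tau^2),
\]
where we used that $j$ and $k$ have opposite parity. Substitute these forces and $|S_k|=O(\epsilon)$ into \eqref{eq:equil}. The terms of order one cancel, leaving
\[
F=\xi_{S_k}+4\tau(b_k-s_k)e_{k+1}+\tau\sum_{j\in I_k}s_j\,e_k+O(\tau^2).
\]
Let $a$ be the argument of $\clip$ in \eqref{eq:unit}. Then $|F|=O(\tau)$ and $\ip F{d_k}=4\tau(a-s_k)+O(\tau^2)$.

The vector $F$ is a subgradient at $S_k$ of $\epsilon^{-1}(|\cdot-P_k|+|\cdot-Q_k|)$, and every point of $[P_k,Q_k]$ minimizes this function. Thus $\ip F{Y-S_k}\le0$ for every $Y$ on the segment. Take $Y=P_k+s^*(Q_k-P_k)$ with $s^*=\clip(a)$. Then $(Y-S_k)/\ell_k=\tau(s^*-s_k)d_k+O(\tau^2)$, so
\[
4\tau^2(s^*-s_k)(a-s_k)\le O(\tau^3).
\]
Since $s_k\in[0,1]$, we have $(s^*-s_k)^2\le(s^*-s_k)(a-s_k)$. This proves \eqref{eq:unit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
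Let $\delta=\epsilon^2$. We proceed in four steps:
\begin{enumerate}[i.]
\item we extend the core to a weighted clustering instance;
\item we show that every $\delta$-path of this instance simulates the network;
\item we deduce the conclusions for every $\delta$-path; and
\item we pass to integer data and unit weights.
\end{enumerate}

\textbf{Step i.} Take the core of the network from Lemma \ref{lem:network}, and give all its nodes the datum $0$. An \emph{anchor with force $f$ and range $\Lambda$} at node $i$ is a new leaf with datum $\Lambda f$, attached to $i$ with weight $|f|$. Projection is non-expansive, so along a $\delta$-path
\begin{equation}\label{eq:anchor}
\text{the force of the anchor on $i$ is within }|v_i|+\delta\text{ of }\min(1,\Lambda/\lambda)\,f .
\end{equation}
Add the following nodes.
\begin{itemize}
\item At every core node $i\ne o$, an anchor with force $f_i$ and range $48\alpha L/\delta$.
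\item At $S_1$, a second anchor with force $8\tau e_2$ and range $L$.
\item The node $T$, with datum $0$, joined to $o$ with weight $(2+\tau/2)\epsilon$ and to $S_K$ with weight $\epsilon$. It has an anchor with force $\epsilon(2e_{K+1}-e_K)$ and range $2L$.
\item The leaf $R$, with datum $2e_1$, joined to $o$ with weight $1$.
\item Finally, $\lfloor3H/\delta\rfloor+1$ \emph{ballast} leaves with datum $0$, joined to $o$ with weight $1$. Here $H$ is the total weight of all other edges at $o$.
\end{itemize}

\textbf{Step ii.} Fix a $\delta$-path. We first claim that $|v_o|\le2\delta$ for all $\lambda\ge1$. Otherwise, consider the components along $-\nu(v_o)$ in the equation for the hub. The term $y_o-v_o$ contributes a positive amount. Each ballast force has size at least $\delta$, and the cosine of its angle with $-v_o$ is at least $(|v_o|-\delta)/(|v_o|+\delta)\ge1/3$. The ballast thus contributes more than $H$, which the other edges cannot balance. This proves the claim.

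Now let $1\le\lambda\le6L$, and let $i\ne o$ be a core node. By \eqref{eq:kkt}, $|v_i|$ is at most $\delta$ plus the total weight at $i$, so $|v_i|\le3\alpha$. For its long-range anchor $a$, the vector $y_a-v_i$ is therefore within $4\alpha$ of $\mu f_i$, where $\mu\ge8\alpha/\delta$. As $|f_i|\ge1$, the anchor is not fused with $i$, and by \eqref{eq:nu} its force is within $\delta$ of $f_i$.

It follows that $r_i=v_i-v_o$ satisfies \eqref{eq:equil}. The error $\xi_i$ consists of terms of total size at most $4\delta$, together with the force of $T$ when $i=S_K$ (at most $\epsilon$) and the force of the second anchor when $i=S_1$ (at most $8\tau$). So Lemmas \ref{lem:frame} and \ref{lem:sliders} apply.

For $k\ge2$ we have $\xi_{S_k}=O(\epsilon)$. By \eqref{eq:unit}, $s(\lambda)$ is a continuous curve of $\eta$-states on $[1,6L]$, provided $\tau$ is small enough. The lemmas also give $|v_{S_1}|=O(\epsilon)$, so \eqref{eq:anchor} and \eqref{eq:unit} yield
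\[
s_1=\clip\big(2\min(1,L/\lambda)-1\big)+O(\sqrt\tau).
\]
Thus $s_1\ge0.9$ at $\lambda=L$ and $s_1\le0.1$ at $\lambda=2L$, and Lemma \ref{lem:network}(ii) applies on $[L,2L]$.

\textbf{Step iii.} Hold all nodes except $T$ and its anchor at their optimal positions. The positions of these two nodes are then the unique solution of their own two equations in \eqref{eq:kkt}. Place $T$ at a trial position $v_o+r$ and solve for its anchor. Let $E(r)$ be the sum of $y_T-v_o-r$ and the forces on $T$ from the anchor and from $S_K$.

For $\lambda\le6L$ and $|r|\le\epsilon\ell_K$, equations \eqref{eq:anchor} and \eqref{eq:slider} give
\[
E(r)=\epsilon\big[(2\gamma+\tau s_K)e_{K+1}+(1-\gamma)e_K+O(\tau^2)\big],\qquad\gamma=\min(1,2L/\lambda).
\]
The edge from $T$ to the hub must balance $E(r)$, and its weight is $(2+\tau/2)\epsilon$. We obtain three facts.
\begin{itemize}
\item If $\lambda\le6L$ and $s_K\le1/4$, then $|E(0)|\le(2+\tau/4+O(\tau^2))\epsilon$. So $r=0$ solves the equation, and $T$ is fused with $o$.
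\item If $\lambda\le2L$ and $s_K\ge3/4$, then $|E(r)|>(2+\tau/2)\epsilon$ for all $|r|\le\epsilon\ell_K$. Hence $|v_T-v_o|>\epsilon\ell_K\ge\epsilon(\epsilon/10)^{K+6}$.
\item If $\lambda\ge6L$, then \eqref{eq:anchor} gives $|E(0)|\le(\sqrt5/3+1)\epsilon+O(\delta)<2\epsilon$, wherever $S_K$ lies. So $T$ is fused with $o$.
\end{itemize}
With Lemma \ref{lem:network}, these facts prove (b), (c), (d) and the lower bound on the separation. For (a), note that $|y_R-v_o|$ is within $3\delta$ of $2/\lambda$. The leaf $R$ is therefore unfused at $\lambda=3/2$ and fused for all $\lambda\ge3$.

\textbf{Step iv.} Fix $\tau$, an absolute constant small enough for all the estimates above. The instance has $O(|\Phi|)$ edges. Its weights belong to a fixed finite set, and only the anchor weights can be irrational. Each datum is $0$, $2e_1$, or $L$ times one of finitely many fixed algebraic vectors.

Multiply all data and weights by a fixed integer $\kappa\ge5/\delta$ that clears the denominators of the rational weights. Since \eqref{eq:kkt} is homogeneous, every $5$-path of the scaled instance is $\kappa$ times a $\delta$-path of the original one. Round the anchor weights up to integers, and round each coordinate of the data to an adjacent integer. Each node meets at most two anchor edges. By Lemma \ref{lem:perturb}, every $1$-path of the rounded instance is a $5$-path of the scaled one, and so satisfies the conclusions.

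Let $M\ge2$ be a constant integer bounding all the weights. Replace each node by a clique of $M$ copies with the same datum, and each edge of weight $w$ by a $w$-regular bipartite graph between the two cliques. All weights are now one, and the number of edges is $O(|\Phi|)$.

Suppose $|y_i-x_i/\lambda|\le1$ on this new graph. Let $\bar y_a$ be the average of $y$ over clique $a$, and let $(v_a,z_{ab})$ solve \eqref{eq:kkt} for $\bar y$ on the weighted graph. Put every copy of $a$ at $v_a$, and use $z_{ab}$ on each edge from clique $a$ to clique $b$. Inside a clique use $z_{ij}=(y_i-y_j)/M$. These vectors have norm at most one, and their sum over $j$ is $y_i-\bar y_a$. Hence \eqref{eq:kkt} holds on the new graph. By uniqueness, every $1$-path of the unit-weight instance is constant on cliques and induces a $1$-path of the rounded instance.

Choose one copy of each of $o$, $T$ and $R$. We have shown that \emph{every $1$-path of the unit-weight instance satisfies the conclusions of the theorem}. By Lemma \ref{lem:perturb}, the scaled clustering path of $X'$ is such a path.
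\end{proof}

\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

We replace each vertex of the graph from Theorem \ref{thm:main} by a tightly connected block of points, and let two blocks nearly touch when their vertices are adjacent. Let the graph have vertices $a=1,\dots,N$ and data $x_a\in\R^2\times\{0\}$. By repeating clauses, we may assume that $N$ is sufficiently large.

\textbf{Step i: the points.} Put $\rho_a=10(N+a)$. Block $a$ consists of
\begin{itemize}
\item a \emph{square}: the $8\rho_a$ integer points $(t,t',0)$ with $\max(|t|,|t'|)=\rho_a$;
\item an \emph{arm}: the points $(t,10a,2.2)$ for integers $10N\le t\le t_a$;
\item a \emph{post}: the point $(\rho_a,10a,1.1)$;
\item a \emph{contact} $(\rho_b,10a,1.2)$ for each neighbor $b$ of $a$; and
\item the reflections of the arm, post and contacts through the origin.
\end{itemize}
Choose $t_a=110N-4\rho_a-2-\deg(a)$, which is at least $20N$. Every block then has mean zero and $M=200N$ points, and $n=200N^2$.

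There are only two kinds of pairs at distance less than $1.4$. Pairs of the first kind lie in one block, at distance $1$ or $1.1$, and they connect that block. Pairs of the second kind consist of a contact and the nearest point of a square, at distance $1.2$. There are four of these between blocks $a$ and $b$ if $a,b$ are adjacent, and none otherwise. Each point belongs to at most three pairs of the two kinds. All other pairs from different blocks are at distance at least $1.56$.

Translate block $a$ by $\omega x_a$, where $\omega=2n^{-6}$. These are the points of the theorem. Let $x_i'$ denote the points after the further perturbation, which has size at most $\omega/2$.

\textbf{Step ii: the weights.} The translation and perturbation change each distance by at most $n^{-3}$. So pairs of both kinds are mutual $k$-nearest neighbors for every $k\ge3$. Put $w_*=e^{-1.44\varphi}$. Pairs of the first kind have weight at least $n^{20}w_*$, and pairs of the second kind have weight $w_*(1+O(n^{-2}))$. All other pairs from different blocks have weight at most $n^{-80}w_*$. The total weight between two blocks is thus
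\[
\bar w_{ab}=4w_*\big(\mathbf 1\{a,b\text{ adjacent}\}+O(n^{-2})\big).
\]

\textbf{Step iii: the path.} Restrict \eqref{eq:cc} to configurations that are constant on blocks. Up to a constant, the objective becomes
\[
\frac M2\sum_a|\mu_a-u_a|^2+\lambda\sum_{a<b}\bar w_{ab}|u_a-u_b| ,
\]
where the block means satisfy $|\mu_a/\omega-x_a|\le1/2$. Set $\lambda_0=M\omega/(4w_*)$ and $\lambda=\lambda_0\lambda'$. Then $u_a/\omega$ is the clustering solution at $\lambda'$ for data $\mu_a/\omega$ and weights $\bar w_{ab}/(4w_*)$. By Lemma \ref{lem:perturb}, $u_a/(\omega\lambda')$ is a $1$-path of the unit-weight instance. It therefore satisfies (a)--(d), by Step iv of the previous proof.

It remains to show that the restricted minimizer is the true minimizer for $\lambda\ge\lambda_0$. Let $z_{ab}$ be its subgradients, and use $z_{ab}$ on every edge from block $a$ to block $b$. For $i$ in block $a$, the residual in the optimality condition is
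\[
\chi_i=x_i'-u_a-\lambda\sum_{b\ne a}\ \sum_{j\text{ in block }b}w_{ij}z_{ab}.
\]
By restricted optimality, the residuals sum to zero over the block. The $u_a$ lie in the convex hull of the data, whose diameter is at most $n$. Since $\lambda w_*\ge M\omega/4$,
\[
\sum_{i\text{ in block }a}|\chi_i|\le Mn+5N\lambda w_*\le(2n^7+5N)\lambda w_*\le n^{20}\lambda w_* .
\]
Route the residuals along a spanning tree of the block made of pairs of the first kind. Each tree edge carries a partial sum of the $\chi_i$, which has norm at most $\lambda w_{ij}$. This gives valid subgradients inside the block, so the full optimality conditions hold. Finally, take for $o,T,R$ any points of the corresponding blocks. \qed

\section{Proof of Theorem \ref{thm:positive}}\label{app:positive}

\begin{lem}[Small Gaps Imply a Nearby Change]\label{lem:gap}
Fix $\lambda$ and $0<\rho\le1/4$. If two distinct centroids of $X$ are at distance at most $\rho^{n^2+1}$, then there is a matrix $\tilde X$ with a different partition at $\lambda$ such that
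\[
\|\tilde X-X\|_F\le\rho\Big(n+8\lambda\sum_{i<j}w_{ij}\Big).
\]
\end{lem}

\begin{proof}
There are fewer than $n^2$ distances between centroids. Hence one of the intervals $(\rho^{k+1},\rho^k]$, $1\le k\le n^2$, contains none of them. For this $k$, being within distance $\rho^{k+1}$ is an equivalence relation on the centroids. Replace each centroid $\hat u_i$ by a representative $\tilde u_i$ of its class.

Let $z_{ij}$ be the subgradients in the optimality conditions for $X$. Within a class put $\tilde z_{ij}=z_{ij}$. Between classes put $\tilde z_{ij}=\nu(\tilde u_i-\tilde u_j)$, so that $|\tilde z_{ij}-z_{ij}|\le4\rho$ by \eqref{eq:nu}. These are valid subgradients at $\tilde U$. Thus $\tilde U$ is the solution for the data $\tilde x_i=\tilde u_i+\lambda\sum_jw_{ij}\tilde z_{ij}$. Summing the changes over the rows gives the stated bound, and the given pair is fused in $\tilde U$.
\end{proof}

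\begin{proof}[Proof of Theorem \ref{thm:positive}]
We use two known results.
\begin{itemize}
\item A set defined by an existential formula with $s$ real polynomials of degree at most two, in $k$ variables altogether, has a quantifier-free description in which the number and degrees of the polynomials are at most $(2s)^{\mathrm{poly}(k)}$ \citep[Chapter 14]{BPR}.
\item Let $Z\subset\R^d$ be the zero set of a non-zero polynomial of degree at most $\Delta$, and let $X$ be uniform on a ball of radius $\sigma$. If $r\le\sigma/((4\Delta+1)d)$, then $\Pr(\mathrm{dist}(X,Z)\le r)\le16e\,d\Delta r/\sigma$ \citep[Theorem 1.1]{BasuLerario}.
\end{itemize}

Fix $\lambda$. Introduce variables $t_{ij}\ge0$ with $t_{ij}^2=|u_i-u_j|^2$. The subgradient conditions become $t_{ij}z_{ij}=u_i-u_j$ and $|z_{ij}|^2\le1$. So for each pair, the set of $X$ for which it is fused has an existential description of polynomial size and degree two. Eliminate the quantifiers, and multiply together all the non-zero polynomials that appear. The partition is locally constant outside the zero set $Z$ of this product, whose degree is at most $\Delta=2^{\mathrm{poly}(n,p)}$.

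If the hypothesis of Lemma \ref{lem:gap} holds, the segment from $X$ to $\tilde X$ meets $Z$. By the second result, we can choose $\rho$ with polynomial bit length so that this has probability at most $2^{-b}$. Otherwise, all distinct centroids are more than $\rho^{n^2+1}$ apart.

The objective is $1$-strongly convex and its minimizer is $1$-Lipschitz in $X$. The ellipsoid method \citep{GLS} therefore finds every centroid to within $\rho^{n^2+1}/5$ in polynomial time, from polynomially many bits of $X$. Declaring two centroids equal when their approximations are within $\rho^{n^2+1}/2$ gives the exact partition. This proves (a).

For (b), let $\bar x$ be the mean of the data and $w_{\min}$ the least positive weight. Routing along a spanning tree shows that all observations are fused once $\lambda\ge\sum_i|x_i-\bar x|/w_{\min}$. Let $\Lambda$ be an integer of polynomial bit length that bounds this quantity over the ball. Consider the multiples of $2^{-b}$ in $[0,\Lambda]$, and run the algorithm of (a) with failure probability at most $2^{-b}/(2^b\Lambda+1)$. By the union bound, with probability at least $1-2^{-b}$ it is correct at all these grid points simultaneously. If the path is agglomerative, binary search then locates each $h(i,j)$ to within $2^{-b}$ using $O(b+\log\Lambda)$ calls.
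\end{proof}

\end{document}
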